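\documentclass[english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}
\newtheorem{definitn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Error Exponents of Noisy Group Testing: Asymptotic Bounds and Multi-Stage Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sejdinovic and Johnson suggested that false negatives are easier to overcome in group testing than false positives. We show that the difference can be a factor of $K$, the number of defective items, in the exponent of the error probability. We determine the optimal exponent up to constant factors for every fixed number of stages, uniformly in the false positive rate, when the number of tests $T$ lies between a constant multiple of $K\log N$ and half the number $N$ of items. With a fixed rate of false positives, the best error probability is $e^{-\Theta(T/K)}$ however adaptive the algorithm, and we find the exact constant at low rates. With false negatives only, the stages form an infinite hierarchy. For $K=N^{\theta}$ and $T$ of order $K\log N$, the optimal exponent with $r\geq2$ stages has order $K^{(r-2)/(r-1)}(\log N)^{r/(r-1)}$, and $\Theta(\log K)$ stages are necessary and sufficient for error probability $e^{-\Theta(T)}$.
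\end{abstract}

\section{Introduction and Problem Outline}

Pooling samples in order to save tests goes back to Dorfman \cite{Dorfman}, and now has an extensive information theory (cf. \cite{AJS} and references therein). Most of this theory concerns capacity, that is, the number of tests at which the error probability starts to vanish. We consider the other basic question about a noisy channel: how small can the error probability be made?

We use the noise models of Atia and Saligrama \cite{Atia}, as combined by Sejdinovic and Johnson \cite{SJ}. There are $K$ defective items among $N$, and a test can go wrong in two ways.
\begin{enumerate}
\item \textbf{False positives}: with probability $q$ the test is positive, whatever the pool contains.
\item \textbf{False negatives}: each defective item in the pool is diluted, and so goes unnoticed, with probability $u$.
\end{enumerate}

It was argued in \cite{SJ} that setting $q=0$ saves a factor of $\log K$, so that $\mathcal{O}(K\log N/\log K)$ tests suffice. That estimate rests on an assumed formula for the number of tests, and for $K=\sqrt{N}$ it falls below the counting bound $\log_{2}\binom{N}{K}$. We will see that the two types of error do nevertheless differ in order, once we look at the error probability of algorithms with more than one stage.

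\begin{definitn}
\label{def:model}
Let $u\in(0,1)$, $q\in[0,1/2]$ and $2\leq K<N$. The defective set $S$ is uniform among the $K$-subsets of $\{1,\ldots,N\}$. Given the past, a test on a pool with $a$ defective items has outcome distribution $W_{a}$ on $\{0,1\}$, where
\begin{equation}
W_{a}(0)=(1-q)u^{a}.\label{eq:model}
\end{equation}
An \emph{$r$-stage algorithm} chooses the pools of each stage from the outcomes of earlier stages, possibly at random. It makes at most $T$ tests in every run, and outputs a set $\hat{S}$. The \emph{error exponent} is $E_{r}=-\log\inf\mathbb{P}(\hat{S}\neq S)$, with the infimum over all such algorithms.
\end{definitn}

All our statements and proofs also hold for $W_{a}(0)=(1-q)u^{\min\{a,1\}}$. This is the usual model in which the noiseless outcome passes through a binary channel, such as the symmetric channel or the $Z$-channel. Logarithms are natural. Unless stated otherwise, the constants $c,C,C_{0},\ldots$ and those implied by $\asymp$ depend only on $u$ and $r$.

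Our main result (Theorem \ref{thm:main}) is that, whenever
\begin{equation}
C_{0}K\log N\leq T\leq N/2,\label{eq:range}
\end{equation}
we have
\begin{equation}
E_{r}\asymp\min\Biggl\{\frac{T}{K}\log\frac{1}{q},\ \frac{T}{K^{1/r}},\ \biggl(\frac{T^{r}\log K}{K^{2}\log N}\biggr)^{\frac{1}{r-1}}\Biggr\}.\label{eq:main}
\end{equation}
The first term is omitted if $q=0$, and the last if $r=1$. Table \ref{tab:exp} shows what this means in the standard sparse regime.

\begin{table}[h]
\caption{\label{tab:exp}Order of $E_{r}$ for $K=N^{\theta}$, $0<\theta<1$, and $T=C_{0}K\log N$. The last row uses Theorem \ref{thm:log}.}
\centering
\begin{tabular}{c|c|c}
stages & fixed $q>0$ & $q=0$\\
\hline
$1$ & $\log N$ & $\log N$\\
$2$ & $\log N$ & $(\log N)^{2}$\\
$3$ & $\log N$ & $K^{1/2}(\log N)^{3/2}$\\
$4$ & $\log N$ & $K^{2/3}(\log N)^{4/3}$\\
$C\log K$ or more & $\log N$ & $K\log N$
\end{tabular}
\end{table}

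An exponent of order $T/K$ is already achieved in one stage by the threshold decoder of Chan et al. \cite{Chan}; for dilution and more general noise, see \cite{Arpino,Cheng}. We know of no earlier guarantee of larger order in these models. Aldridge \cite{Aldridge} related adaptive testing to coding with feedback. Sharp thresholds for vanishing error under channel noise appear in \cite{Scarlett,Coja,Hintze}. In particular, Scarlett \cite{Scarlett} attains the capacity of the $Z$-channel with at most three stages, and shows that false positives can prevent capacity from being attained. The hierarchy in \eqref{eq:main} is therefore invisible at the level of capacity.

There are two related results in other settings. Cheraghchi \cite{Cheraghchi} showed that one stage tolerates only a fraction $\mathcal{O}(1/K)$ of adversarial false negatives. Huang, Pettie and Zhang \cite{HPZ} found a factor $K^{1/r}$, as in our second term, in the $r$-round communication complexity of $K$ equality tests. The third term, which governs the hierarchy in Table \ref{tab:exp}, comes from pooling itself: a non-defective item can be made to look defective by hidden defective items which share its pools.

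The paper is organised as follows. In Section \ref{sec:bounds} we prove that no algorithm beats \eqref{eq:main}. In Section \ref{sec:alg} we construct an algorithm which attains it. We then treat $q=0$ with a growing number of stages, and find the exact constant for fixed $q>0$.

\section{Asymptotic Bounds}
\label{sec:bounds}

Throughout, we write
\[
\tau=T/K,\qquad\nu=\log N/\log K.
\]
By averaging, it is enough in this section to consider a deterministic algorithm. Let $P_{S}$ be the law of its outcomes when the defective set is $S$, and let $\varepsilon(S)$ be its error probability in that case. We use the same letter for a test and its pool.

A \emph{schedule} is a sequence of sets $A_{1},\ldots,A_{r}$. Let $Q$ be the law of the outcomes when stage $j$ is answered as though $A_{j}$ were the defective set. By the chain rule for relative entropy,
\begin{equation}
D(Q\|P_{S})=\mathbb{E}_{Q}\sum_{j=1}^{r}\ \sum_{t\text{ in stage }j}D\bigl(W_{|t\cap A_{j}|}\|W_{|t\cap S|}\bigr).\label{eq:chain}
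\end{equation}
For any laws $P,Q$ and event $F$, data processing gives
\begin{equation}
D(Q\|P)\geq Q(F)\log\frac{1}{P(F)}-\log2.\label{eq:dp}
\end{equation}
If $S\neq S'$, one of the events $\hat{S}\neq S$ and $\hat{S}\neq S'$ has $Q$-probability at least $1/2$. Hence, with $\Delta=D(Q\|P_{S})+D(Q\|P_{S'})$,
\begin{equation}
\max\{\varepsilon(S),\varepsilon(S')\}\geq e^{-2\Delta}/4.\label{eq:two}
\end{equation}

We need two facts about a single test:
\begin{align}
D(W_{a}\|W_{a-1}) & \leq(1-u)u^{a-1} &  & \text{if }a\geq2,\label{eq:remove}\\
D(W_{a}\|W_{a+b}) & \leq b\,u^{a}\log(1/u) &  & \text{if }q=0,\ b\geq0.\label{eq:add}
\end{align}
For \eqref{eq:remove}, bound the left side by the $\chi^{2}$ divergence $(1-u)^{2}W_{a-1}(0)/W_{a-1}(1)$, and use $W_{a-1}(1)\geq1-u$. For \eqref{eq:add}, drop the term of the outcome $1$, which is not positive. Under channel noise the left sides vanish, except when $a=0$, where \eqref{eq:add} is immediate.

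The first bound comes from deleting one defective item, as do the converses in \cite{Scarlett,Hintze}.

\begin{lemma}
\label{lem:fp}
Let $q>0$ and $D^{*}=\max_{a\geq1}aD(W_{a}\|W_{a-1})$. Then $D^{*}\leq2\log(1/q)$, and for every $r$,
\[
E_{r}\leq D^{*}T/K+2.
\]
\end{lemma}
\begin{IEEEproof}
The term $a=1$ is at most $\log(1/q)$, and the others are at most $1$ by \eqref{eq:remove}. This gives the first claim.

Draw a uniform set $V$ of size $K+1$ and a uniform $x\in V$, so that $S=V\setminus\{x\}$ is uniform. Take $A_{j}=V$ for all $j$. Under $Q$, the outcomes are independent of $x$ given $V$. The algorithm therefore errs with probability at least $K/(K+1)$, and a pool with $a$ members of $V$ contains $x$ with probability $a/(K+1)$. The mean of \eqref{eq:chain} is thus at most $D^{*}T/(K+1)$. Now apply \eqref{eq:dp} to the joint laws of $V$, $x$ and the outcomes.
\end{IEEEproof}

An algorithm can add false positives to its own outcomes, so in the remaining lemmas of this section we may take $q=0$.

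\begin{lemma}
\label{lem:exch}
If $i_{0},\ldots,i_{g}$ are distinct exchangeable random items and $t$ is a fixed pool, then
\[
\mathbb{E}\Bigl[\mathbf{1}\{i_{0}\in t\}\,u^{|t\cap\{i_{1},\ldots,i_{g}\}|}\Bigr]\leq\frac{1}{(1-u)(g+1)}.
\]
\end{lemma}
\begin{IEEEproof}
Thin the pool, keeping each member independently with probability $1-u$. The left side, multiplied by $1-u$, is the probability that $i_{0}$ is the only one of the $g+1$ items in the thinned pool. There are $g+1$ disjoint events of this kind, all equally likely.
\end{IEEEproof}

We apply this to random schedules, drawn before testing begins. When $A_{j}\subseteq S$, call the members of $S\setminus A_{j}$ \emph{asleep} in stage $j$. By \eqref{eq:add}, we can bound the contribution of a test $t$ to \eqref{eq:chain} by charging $u^{|t\cap A_{j}|}\log(1/u)$ to each sleeping item in $t$. Given $A_{1},\ldots,A_{j-1}$, the pools of stage $j$ are independent of the rest of the schedule. Lemma \ref{lem:exch} therefore gives the following rule.

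\smallskip
\noindent$(*)$ \emph{If, given $A_{1},\ldots,A_{j-1}$, a sleeping item is exchangeable with $g$ members of $A_{j}$, then its expected charge per test of stage $j$ is at most $C/(g+1)$, where $C$ depends only on $u$.}
\smallskip

\begin{lemma}
\label{lem:sleep}
If $T\geq K\log N$, then $E_{r}\leq CTK^{-1/r}$ for every $r$, where $C$ depends only on $u$.
\end{lemma}
\begin{IEEEproof}
Let $\rho=\lfloor((K+1)/2)^{1/r}\rfloor$, so that $\rho\geq K^{1/r}/4$. Fix a set $V_{0}$ of size $K+1$. For $1\leq j\leq r$, let $V_{j}$ be a uniform subset of $V_{j-1}$ of size $2\rho^{r-j}$, and put $A_{j}=V_{0}\setminus V_{j}$. Obtain $S$ and $S'$ by deleting from $V_{0}$ one or the other member of $V_{r}$.

In stage $j$, all sleeping items lie in $V_{j}$. A random member of $V_{j}$ is exchangeable with the members of $V_{j-1}\setminus V_{j}$, and
\[
\frac{|V_{j}|}{|V_{j-1}|-|V_{j}|+1}\leq\frac{2}{\rho}.
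\]
By $(*)$, the mean of $\Delta$ is at most $CT/\rho$. So, by \eqref{eq:two}, every $V_{0}$ has a $K$-subset with error probability at least $e^{-2CT/\rho}/4$. Averaging over $V_{0}$ gives $E_{r}\leq2CT/\rho+\log(4K+4)$, and the last term is $\mathcal{O}(T/K)$.
\end{IEEEproof}

For the third term, we arrange that two items look defective in the first stage and then fall asleep. The items which could explain away their positive tests wake only in the last stage. In between, both groups are concealed among decoys. The way we cover the tests of an item is adapted from the ``own subset'' argument for cover-free families \cite{EFF}.

\begin{lemma}
\label{lem:cover}
If $r\geq2$ and \eqref{eq:range} holds with $C_{0}\geq100$, then $E_{r}\leq C\gamma T$, where $\gamma=(\tau/(\nu K))^{1/(r-1)}$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:sleep}, we may assume $\gamma\leq c_{0}K^{-1/r}$ for a small constant $c_{0}$. Then
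\[
1\leq\tau/\nu=K\gamma^{r-1}\leq c_{0}\sqrt{K},
\]
so $K$ is large. Also $K\leq N/100$. Put $C_{1}=80/(1-u)$ and
\begin{gather*}
\ell=\max\{1,\lfloor\nu/2\rfloor\},\qquad h=\lceil C_{1}\tau/\ell\rceil,\\
n_{j}=\lceil\gamma^{j-1}K/(100C_{1})\rceil\quad(1\leq j<r),\qquad n_{r}=2,\\
m=n_{2}+\cdots+n_{r-1}+2h-1.
\end{gather*}
Since $\ell\geq\nu/4$, we have $h\leq5C_{1}K\gamma^{r-1}$. For small $c_{0}$ and $2\leq j\leq r$, it follows that
\begin{equation}
\begin{gathered}
n_{j}\leq C\gamma n_{j-1}\leq n_{j-1}/2,\qquad h\leq C\gamma n_{r-1},\\
m\leq C\gamma K\leq K/2,\qquad n_{1}h\leq T/10.
\end{gathered}
\label{eq:sizes}
\end{equation}

\emph{Step 1: a typical set.} Draw a uniform set $B$ of size $K-m$, beginning with a subset $B_{0}$ of size $\lfloor K/4\rfloor$. For $i\notin B_{0}$, let
\[
w_{i}=\sum_{t\ni i,\ t\text{ in stage }1}u^{|t\cap B_{0}|},
\]
and call $i$ \emph{cheap} if $w_{i}\leq C_{1}\tau$. By Lemma \ref{lem:exch}, a uniform $i\notin B_{0}$ has $\mathbb{E}w_{i}\leq4\tau/(1-u)$. Using Markov's inequality twice, with probability at least $1/2$ all but $N/10$ of the items outside $B_{0}$ are cheap.

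There are at most $N/2$ non-empty sets of at most $\ell$ first-stage tests. For $\ell=1$, this is \eqref{eq:range}. For $\ell\geq2$, we have $eT/\ell\leq4eK\tau/\nu\leq K^{3/2}$, so their number is at most $(eT/\ell)^{\ell}\leq N^{3/4}$. Go through these sets in a fixed order. To each, assign a cheap item which lies in all its tests and has not yet been assigned, if there is one. Call the cheap items left over \emph{free}. Any such set of tests which all contain the same free item has been assigned an item.

The assignment depends only on $B_{0}$, and on the event above at least $N/3$ items are free. At least $K/4$ members of $B$ remain to be drawn. By Chebyshev's inequality, at least $n_{1}$ of them are free with probability at least $1/2$. Thus, for at least a quarter of all sets $B$, some choice of $B_{0}$ yields a set $X\subseteq B$ of $n_{1}$ free items. Fix such $B$, $B_{0}$ and $X$.

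\emph{Step 2: helpers.} A first-stage test is \emph{private} to $x\in X$ if it meets $B$ exactly in $x$. Each such test contributes $1$ to $w_{x}$, so we can split them into at most $h$ sets of size at most $\ell$. Let $H(x)$ consist of the items assigned to these sets.

Every private test of $x$ meets $H(x)$. The members of $H(x)$ are cheap, and they lie outside $B$, since they differ from $x$ and belong to its private tests. No test is private to two items, so the sets $H(x)$ are disjoint. As $n_{1}h\leq N/20$, we can pad them with distinct free items outside $B$ until each has size $h$.

\emph{Step 3: the schedule.} Order $X$ uniformly at random as $x_{1},\ldots,x_{n_{1}}$, and order each $H(x)$ uniformly and independently. Let $X_{j}=\{x_{1},\ldots,x_{n_{j}}\}$. For $2\leq j<r$, let $G_{j}$ consist of the first members of $H(x_{i})$ for $n_{j}<i\leq2n_{j}$. Let $G_{r}=H(x_{1})\cup H(x_{2})$. These sets are disjoint, and their union $G$ has size $m+1$. Define
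\[
A_{1}=B,\qquad A_{j}=(B\setminus X_{j})\cup G_{2}\cup\cdots\cup G_{j}\quad(j\geq2).
\]
Both $S=A_{r}\cup\{x_{1}\}$ and $S'=A_{r}\cup\{x_{2}\}$ have size $K$.

\emph{Step 4: the divergence.} By symmetry, it suffices to bound the mean of $D(Q\|P_{S})$. Note that $S=(B\cup G)\setminus\{x_{2}\}$.

Consider a first-stage test $t$. If $|t\cap S|\geq|t\cap B|$, then by \eqref{eq:add} it contributes at most $|t\cap G|\,u^{|t\cap B_{0}|}\log(1/u)$. Otherwise $t$ contains $x_{2}$ and misses $G$. It is then not private to $x_{2}$, so $|t\cap B|\geq2$, and by \eqref{eq:remove} it contributes at most $u^{|t\cap B_{0}|}$. The total for the first stage is at most
\[
\log(1/u)\sum_{i\in G}w_{i}+w_{x_{2}}\leq C(m+2)\tau\leq C\gamma T.
\]

Now let $j\geq2$, so that $A_{j}\subseteq S$. Given $A_{1},\ldots,A_{j-1}$, the orders of $X_{j-1}$ and of the sets $H(x)$, $x\in X_{j-1}$, are still uniform and independent. There are two kinds of sleeping item.
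\begin{itemize}
\item At most $n_{j}$ lie in $X_{j}$. Each is exchangeable with the members of $X_{j-1}\setminus X_{j}$, of which there are at least $n_{j-1}/2$.
\item If $j<r$, at most $C\gamma n_{j}$ lie in $G_{j+1}\cup\cdots\cup G_{r}$. Each is a uniform member of $H(x_{i})$ for some fixed $i\leq n_{j}$, and so is exchangeable with the $n_{j}$ members of $G_{j}$.
\end{itemize}
By $(*)$ and \eqref{eq:sizes}, each kind contributes at most $C\gamma$ per test on average. Hence some schedule has $\Delta\leq C\gamma T$.

\emph{Step 5: averaging.} By \eqref{eq:two}, a quarter of the sets $B$ differ in $m+2$ items from a $K$-set with error probability at least $e^{-C\gamma T}/4$. A given $K$-set arises from at most $N^{m+2}$ sets $B$, and $\binom{N}{K}\leq N^{m}\binom{N}{K-m}$. Therefore
\[
E_{r}\leq C\gamma T+(2m+2)\log N+\log16.
\]
Since $1\leq m\leq C\gamma K$ and $K\log N\leq T$, this is $\mathcal{O}(\gamma T)$.
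\end{IEEEproof}

Lemmas \ref{lem:fp}, \ref{lem:sleep} and \ref{lem:cover} together give the converse.

\begin{thm}
\label{thm:converse}
In the range \eqref{eq:range}, $E_{r}$ is at most a constant multiple of the right side of \eqref{eq:main}.
\end{thm}

\section{Multi-Stage Reconstruction}
\label{sec:alg}

Our basic step is the threshold decoder of \cite{Chan}. As in definite defectives decoding \cite{AJS,NDD}, we trust an item when its positive tests have no other explanation. The difficulty is that an explanation may turn up several stages later. We therefore accept items provisionally, and examine them again when this happens.

Put $\beta=1/(8r)$ and $\delta=e^{-6/\beta}$. A \emph{reading} of a pool consists of $b$ repeated tests, and is positive if more than a fraction $q+(1-u)/4$ of them are positive. A pool with a defective item tests positive with probability at least $q+(1-u)/2$. So, by Hoeffding's inequality, for a suitable constant $b$ the readings are wrong independently, each with probability at most $\delta$. A reading is falsely positive with probability at most $q'=\min\{\delta,bq\}$, and $\log(1/q')\geq c\log(1/q)$.

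Let $m\geq1$ be real, and let $d\geq C\log N$ be an integer, with $C$ large. An \emph{$(m,d)$-design} consists of $d$ independent uniform maps from the items to $M=\lceil4e\,2^{2/\beta}m\rceil$ bins, so that each item lies in $d$ of the $Md$ bins. A set $F$ \emph{covers} an item $x$ if at least $\beta d$ of the bins of $x$ meet $F\setminus\{x\}$. It \emph{challenges} $x$ if at least $2\beta d$ of them do.

\begin{lemma}
\label{lem:expand}
With probability at least $1/2$, the following holds for all non-empty sets $A,F$ of size at most $2m$. If $F$ covers every member of $A$, then
\begin{equation}
|A|\leq\frac{16|F|\log N}{\beta d\log(2em/|F|)}\leq\frac{|F|}{2}.\label{eq:expand}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $A\subseteq V$ with $|A|=a$ and $|V|=v\leq4m$. For each map, expose the bins of $V\setminus A$, and then those of $A$ one at a time. Each of the $ad$ exposures for $A$ hits an occupied bin with conditional probability at most $v/M$. In a shared bin, at least half of the arrivals from $A$ are such hits. Hence
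\begin{multline}
\mathbb{P}(V\text{ covers all members of }A)\\
\leq2^{ad}\Bigl(\frac{v}{M}\Bigr)^{a\beta d/2}\leq\Bigl(\frac{v}{4em}\Bigr)^{a\beta d/2}.\label{eq:collide}
\end{multline}
This is at most $N^{-4v}$ unless
\begin{equation}
a<\frac{8v\log N}{\beta d\log(4em/v)}.\label{eq:av}
\end{equation}
There are at most $(2N)^{v}$ pairs $(A,V)$ with $|V|=v$. So, with probability at least $1/2$, \eqref{eq:av} holds for every pair in which $V$ covers all of $A$. Take $V=A\cup F$. Since $d\geq C\log N$, \eqref{eq:av} gives $a\leq v/2$, and thus $v\leq2|F|$. Substituting this into \eqref{eq:av} gives \eqref{eq:expand}.
\end{IEEEproof}

Let $U$ be a population with at most $m$ defective items. An \emph{$(m,d)$-search} of $U$ draws a design conditioned on the property in Lemma \ref{lem:expand}, and reads the intersection of each bin with $U$. It returns the list $L$ of members of $U$ with at least $d/2$ positive readings. It uses at most $Cmd$ tests.

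\begin{lemma}
\label{lem:search}
Let $1\leq k\leq2m$ be an integer.
\begin{enumerate}
\item[(a)] Except with probability $e^{-kd}$, fewer than $k$ members of $U$ have $2\beta d$ or more wrong readings. In that case $L$ misses fewer than $k$ defective items.
\item[(b)] Except with probability $(q')^{\beta d}$, every non-defective member of $L$ has at least $d/4$ bins which meet $S\cap U$, and $|L|\leq2m$.
\item[(c)] Except with probability $2e^{-k\beta d/4}$, the set $S\cap U$ covers fewer than $k$ items.
\end{enumerate}
If the events in (a) and (c) both hold, then $L$ differs from $S\cap U$ in at most $2(k-1)$ items.
\end{lemma}
\begin{IEEEproof}
(a) Suppose that each member of a $k$-set $F$ has at least $2\beta d$ wrong readings. By \eqref{eq:expand}, at least $k/2$ members are not covered by $F$. So at least $k\beta d/2$ distinct bins meeting $F$ are read wrongly. The probability that such an $F$ exists is at most $N^{k}2^{kd}\delta^{k\beta d/2}\leq e^{-kd}$.

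(b) The probability that some item has $2\beta d$ or more falsely positive readings is at most $N2^{d}(q')^{2\beta d}\leq(q')^{\beta d}$. Otherwise the first claim holds, as $2\beta\leq1/4$. Then $S\cap U$ covers all of $L\setminus S$, and by \eqref{eq:expand} it cannot cover $\lfloor m\rfloor+1$ items.

(c) Apply \eqref{eq:collide} to each $k$-set $A$, with $V=A\cup(S\cap U)$. The sum is at most $N^{k}e^{-k\beta d/2}\leq e^{-k\beta d/4}$, and the conditioning at most doubles it.

Finally, a misclassified item either has at least $2\beta d$ wrong readings or is covered by $S\cap U$.
\end{IEEEproof}

We now fix $r$ and assume $T\geq C_{0}K\log N$. Put
\[
\Gamma=\kappa\min\bigl\{K^{-1/r},\ (\tau/(\nu K))^{1/(r-1)}\bigr\},
\]
omitting the second entry if $r=1$. Here $\kappa$ is a small constant, and $C_{0}$ is chosen after $\kappa$. Note that $\Gamma\geq\kappa/K$.

The algorithm makes at most $2r$ searches. Each has $m\leq K$ and $d=\lfloor cT/m\rfloor$, with $c$ small enough that it uses at most $T/(2r)$ tests. For large $C_{0}$, we have $d\geq C\log N$ as required. If $m<1$, no tests are made and the list is empty. A search is \emph{good} if the events in Lemma \ref{lem:search}(a)--(c) hold with $k=\lceil\Gamma m/3\rceil$. Given the past, a search of a population with at most $m$ defective items fails to be good with probability at most
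\begin{equation}
3e^{-c\Gamma T}+e^{-c\tau\log(1/q)}.\label{eq:good}
\end{equation}

A \emph{track} is a procedure which runs in stages $2,\ldots,r$. Its parameters satisfy
\begin{equation}
\Gamma K\geq m_{2}\geq\cdots\geq m_{r+1},\quad m_{j+1}\geq\Gamma m_{j},\quad m_{r+1}<1.\label{eq:track}
\end{equation}
Each of its items is either in its current population, or is \emph{held} by one stage. Stage $j$ has three steps.
\begin{enumerate}
\item Search the population with $m=m_{j}$. The members of the list $L_{j}$ leave the population and are held by stage $j$.
\item For each $i\leq j$, any item held by stage $i$ which $L_{j}$ challenges in the design of stage $i$ returns to the population.
\item If $j<r$, new items may be supplied to the population.
\end{enumerate}

\begin{lemma}
\label{lem:track}
Suppose that a track starts with at most $m_{2}$ defective items, and is supplied with at most $m_{j+1}/3$ more in stage $j$. As long as its searches are good, the population entering stage $j$ has at most $m_{j}$ defective items. If all its searches are good, the items held at the end are exactly its defective items.
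\end{lemma}
\begin{IEEEproof}
We use induction on $j$. A good search in stage $j$ misses fewer than $\Gamma m_{j}/3$ defective items, and $|L_{j}|\leq2m_{j}$. Apply \eqref{eq:expand} to the design of stage $i\leq j$, with $F=L_{j}$. The number of items which return from stage $i$ is at most
\[
\frac{Cm_{j}m_{i}\log N}{T}\leq\Gamma m_{j}\,\frac{CK\log N}{T}\leq\frac{\Gamma m_{j}}{3r},
\]
for large $C_{0}$. The next population therefore has at most $2\Gamma m_{j}/3+m_{j+1}/3\leq m_{j+1}$ defective items. Since $m_{r+1}<1$, every defective item is held at the end.

Now suppose that a non-defective item $x$ is held by stage $i$ at the end. By Lemma \ref{lem:search}(b), at least $d/4=2r\beta d$ of its bins in that stage contain a defective member of that stage's population. Each of these members is eventually held, and so lies in $L_{i}\cup\cdots\cup L_{r}$. One of these lists therefore challenges $x$, which is a contradiction.
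\end{IEEEproof}

The full algorithm is as follows. Stage 1 searches all the items with $m=K$, giving a list $L_{1}$. If $r=1$, this is the output. Otherwise, two tracks run side by side on disjoint sets of items.
\begin{itemize}
\item Track I starts with the complement of $L_{1}$, receives no further items, and has parameters $m_{j}=\Gamma^{j-1}K$. Denote its lists by $L_{2},\ldots,L_{r}$.
\item Track II starts with the members of $L_{1}$ challenged by $L_{1}$. In stage $j<r$, it is supplied with the remaining members of $L_{1}$ challenged by $L_{j}$. These challenges refer to the design of stage 1. Its parameters are $m'_{j}=\min\{\Gamma K,\ \Gamma^{j-r-1}/2\}$.
\end{itemize}
The output consists of the items held by the tracks, together with the members of $L_{1}$ never passed to Track II.

\begin{thm}
\label{thm:main}
For every $u\in(0,1)$ and $r\geq1$ there is $C_{0}$ such that \eqref{eq:main} holds uniformly over $q\in[0,1/2]$, $K\geq2$, and all $N,T$ satisfying \eqref{eq:range}. The algorithm above attains this order for every fixed defective set, and does not require $T\leq N/2$.
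\end{thm}
\begin{IEEEproof}
The upper bound on $E_{r}$ is Theorem \ref{thm:converse}. For the lower bound, we show that while the searches are good, each population meets its bound, and that the output is $S$ if all are good. The error probability is then at most $2r$ times \eqref{eq:good}. This suffices, since $\Gamma T\geq\kappa C_{0}\log N$.

After stage 1, fewer than $\Gamma K/3$ defective items are missed, and $S$ covers fewer than $\Gamma K/3$ items. In particular, $|L_{1}\setminus S|<\Gamma K/3$. If $r=1$, then $\Gamma K=\kappa<1$, and so $L_{1}=S$.

Let $r\geq2$. Since $\Gamma^{r}K\leq\kappa^{r}\leq1/2$, both sequences of parameters satisfy \eqref{eq:track}, and $m_{2}=m'_{2}=\Gamma K$. Lemma \ref{lem:track} thus applies to Track I. A defective item challenged by $L_{1}$ is covered either by $S$ or by $L_{1}\setminus S$. By \eqref{eq:expand}, there are at most $\Gamma K/3+\Gamma K/6$ such items. Hence Track II starts with at most $m'_{2}$ defective items.

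For $2\leq j\leq r$, let $s_{j}$ be the number of members of $L_{1}$ challenged by $L_{j}$. We have $|L_{j}|\leq2\Gamma^{j-1}K$ and $\log(1/\Gamma)\geq(\log K)/r$. So \eqref{eq:expand}, for the design of stage 1, gives
\[
s_{j}\leq\frac{C\Gamma^{j-1}K\log N}{\tau\log(1/\Gamma)}\leq C_{2}\Gamma^{j-1}K\,\frac{\nu}{\tau},
\]
where $C_{2}$ does not depend on $\kappa$ or $C_{0}$. As $\nu/\tau\leq2/C_{0}$, this is at most $\Gamma K/3$. As $\Gamma^{r-1}K\nu/\tau\leq\kappa^{r-1}$, it is also at most $\Gamma^{j-r}/6$ for small $\kappa$. Thus $s_{j}\leq m'_{j+1}/3$. It follows that Lemma \ref{lem:track} applies to Track II, and that $s_{r}=0$.

It remains to consider the members of $L_{1}$ never passed to Track II. They are challenged by none of $L_{1},\ldots,L_{r}$, and these lists together contain $S$. So fewer than $2r\beta d=d/4$ of the first-stage bins of such an item contain another defective item. By Lemma \ref{lem:search}(b), the item is defective.
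\end{IEEEproof}

Notice that the theorem can be read as a formula for the number of tests. Let $K\leq N^{\theta}$ for a fixed $\theta<1$, so that the counting bound has order $K\log N$. For $r\geq2$ and $E\geq1$, the number of tests needed for error probability $e^{-E}$ has order
\[
K\log N+\frac{KE}{\log(1/q)}+K^{1/r}E+\bigl(\nu K^{2}E^{r-1}\bigr)^{1/r},
\]
provided that this is at most $cN$. Here the constants also depend on $\theta$.

We next ask how many stages are needed to make the error probability exponentially small in $T$.

\begin{thm}
\label{thm:log}
Let $q=0$. There are constants depending only on $u$ such that, if $T\geq C_{0}K\log N$ and $r\geq C\log K$, then $cT\leq E_{r}\leq CT$. Conversely, for such $T$ and any fixed $c'>0$, $E_{r}\geq c'T$ requires $r=\Omega(\log K)$.
\end{thm}
\begin{IEEEproof}
The upper bound and the converse follow from Lemma \ref{lem:sleep}. For the algorithm, take $\beta=1/8$. A positive individual test now confirms that an item is defective, so the number $m$ of unconfirmed defective items is always known.

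A \emph{round} has two stages. It searches the unconfirmed items with
\[
d=\lceil C\log N+c_{1}T/(m\log K)\rceil,
\]
and then reads each listed item individually $d$ times. Since $q'=0$, the list has at most $2m$ members. We can therefore charge the round $C_{3}md$ tests. We stop when $m=0$, or give up if the next round would take the total charge above $T$. There are at most $R=\mathcal{O}(\log K)$ rounds.

A round \emph{fails} if it does not halve $m$. By Lemma \ref{lem:search}(a) with $k=\lceil m/4\rceil$, this has conditional probability at most
\[
e^{-md/4}+2^{m}\delta^{md/4}\leq e^{-md/5}.
\]
So if $Z$ is the sum of $md$ over the failed rounds, then $\mathbb{E}e^{Z/5}\leq2^{R}$.

There are at most $1+\log_{2}K$ other rounds, and their values of $m$ sum to at most $2K$. For small $c_{1}$ and large $C_{0}$, their total charge is at most $T/4$, as is the charge of any single round. Giving up therefore requires $C_{3}Z\geq T/2$. This has probability at most $2^{R}e^{-T/(10C_{3})}\leq e^{-cT}$.
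\end{IEEEproof}

In contrast, with false positives three stages already match full adaptivity at low rates, even in the leading constant.

\begin{thm}
\label{thm:exact}
Fix $u$ and $q>0$, and let $K\to\infty$ and $T/(K\log N)\to\infty$. Then, uniformly in $r\geq3$,
\[
E_{r}=(1+o(1))\,\frac{T}{K}\,\max_{a\geq1}aD(W_{a}\|W_{a-1}).
\]
\end{thm}
\begin{IEEEproof}
The upper bound is Lemma \ref{lem:fp}. Let $a$ attain the maximum, take $\beta=1/8$, and fix a small $\eta>0$. Events of probability $e^{-\Omega(T)}$ are negligible, because $K\to\infty$.

Stage 1 is a search with $m=K$ and a budget of $\eta T$ tests. By Lemma \ref{lem:search} with $k=\lceil\eta^{3}K\rceil$, its list $L$ differs from $S$ in at most $2\eta^{3}K$ items, except with probability $e^{-\Omega(T)}$. We give up if $|L|>(1+\eta)K$.

Stage 2 splits $L$ into groups of size $a$, leaving fewer than $a$ items over. It tests each group $n=\lfloor(1-3\eta)aT/K\rfloor$ times, using at most $(1-2\eta)T$ tests. A group is accepted if its fraction of positive tests is at least $W_{a}(1)-\eta$. By the Chernoff bound, the probability that some group with a non-defective member is accepted is at most
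\begin{equation}
2K\exp\bigl(-nD(\mathrm{Bern}(W_{a}(1)-\eta)\,\|\,W_{a-1})\bigr).\label{eq:accept}
\end{equation}
The wholly defective groups are rejected independently, each with probability at most $e^{-2\eta^{2}n}$. So more than $\eta^{3}K$ of them are rejected with probability at most $2^{K}e^{-2\eta^{5}nK}=e^{-\Omega(T)}$.

Otherwise, for small $\eta$ and large $K$, at most $\eta^{2}K$ defective items lie outside the accepted groups. Stage 3 searches the items outside these groups, with $m=\eta^{2}K$ and a budget of $\eta T$ tests. We output its list together with the accepted groups. By Lemma \ref{lem:search} with $k=1$, this search is exact except with probability $3e^{-cT/(\eta K)}$, where $c$ does not depend on $\eta$. For small $\eta$, the dominant term is \eqref{eq:accept}. Since $\log K=o(T/K)$, letting $\eta\to0$ proves the claim.
\end{IEEEproof}

\section{Conclusions}

We have determined the order of the optimal error exponent in noisy group testing, as a function of the numbers of items, defective items, tests and stages, and of the false positive rate. A fixed rate of false positives holds the exponent at order $T/K$, whatever the algorithm. With false negatives only, each additional stage raises its order in the sparse regime, and $\Theta(\log K)$ stages raise it by the full factor of $K$. This gives a precise form to the asymmetry suggested in \cite{SJ}.

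Our results do not identify the leading constants for $q=0$, and they do not cover numbers of tests between the capacity threshold and $C_{0}K\log N$. The condition $T\leq N/2$ is used only in Lemma \ref{lem:cover}. Above it, the first stage can begin to test most items individually, and the third term of \eqref{eq:main} may change. Finally, our decoders need only count bins and readings, but the designs are random, and explicit designs satisfying \eqref{eq:expand} would be of interest.

\end{document}
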